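# Balanced Placement and Scheduling of Sensors without Reallocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing at most $m$ sensor locations and dividing them among $k$ time slots so that the worst slot is monitored as well as possible. All slots share one monotonic submodular quality function $F$, with $F(\emptyset)=0$. Krause, Rajagopal, Gupta and Guestrin (2008) proved that their algorithm eSPASS attains $1/6$ of the optimum, up to an additive tolerance $\varepsilon$. It sets valuable sensors aside, runs a greedy algorithm on a truncated objective, and then repairs the result.

We show that the first and last of these steps can be deleted. When the objective is truncated at two thirds of the optimum, the unmodified greedy algorithm already gives every slot one third of the optimum. The proof is a single counting argument. It yields the original guarantee, with $1/3$ in place of $1/6$, within the original bound on function evaluations. The ratio $1/3$ was known (Boehmer, 2026), and our contribution is the simpler proof. The same lemma gives a short proof of the theorem for eSPASS itself. We also show that one greedy pass, with no search for the optimum, attains $1/5$.

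**Keywords:** Sensor scheduling, submodular functions, max-min allocation, greedy algorithms

## 1 Introduction

A network of battery-powered sensors lasts longer if its sensors take turns. The designer must then choose both the locations and the groups that are active together. If the network is meant to detect an accident or a contamination, a good average over time is not enough: every group has to be informative.

Krause et al. (2008) formalized this task and gave the algorithm eSPASS. Their main result, Theorem 4.1 of their report, is a $1/6$ approximation up to an additive $\varepsilon$, for monotonic submodular sensing quality. The proof first reduces to instances without individually valuable ("big") sensors. It then invokes the analysis of greedy maximization over a matroid. Finally, it shows that sensors can be moved from good slots to bad ones until the schedule is balanced.

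The simplest later proof that we know is due to Boehmer (2026) and gives $1/3$. It avoids the moves by changing the greedy rule. It still needs the reduction for big sensors, as well as a bound on how far a slot can overshoot its target.

In this paper, we avoid all of these steps by capping the objective *below* the optimum. With cap $c$, the gains of the greedy algorithm add up to at most $kc$, and to strictly less if some slot ends up poor. But a poor slot was competing in every round. We show that this forces a total gain of at least $c$ for each of the $k$ optimal groups, a contradiction.

For monotonic submodular $F$ with $F(\emptyset)=0$, our contributions are:

- A proof from one lemma that eSPASS, with two of its steps removed and a direct acceptance test, attains $1/3$ of the optimum up to $\varepsilon$ (Theorem 4.1). This is our simpler proof of the guarantee.
- A short derivation, from the same lemma, of the original theorem for the original algorithm (Theorem 4.2).
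- A one-pass variant that attains $1/5$ without a tolerance or a search (Theorem 5.1). The first two results do not depend on it.

## 2 Problem Statement

### 2.1 Sensing quality

Let $\mathcal V$ be a set of $n$ locations. The sensing quality $F:2^{\mathcal V}\to\mathbb R$ is accessed through evaluations. We write $F(s\mid A)=F(A\cup\{s\})-F(A)$. Throughout, $F(\emptyset)=0$, and $F$ is *monotonic* and *submodular*:

$$F(s\mid B)\ \ge\ F(s\mid A)\ \ge\ 0\qquad\text{for all }B\subseteq A\subseteq\mathcal V,\ s\in\mathcal V. \tag{1}$$

Adding the elements of a set $S$ to $A$ one at a time gives the two standard inequalities

$$F(A\cup S)\le F(A)+F(S),\qquad F(S)\le F(A)+\sum_{s\in S}F(s\mid A). \tag{2}$$

We use no other facts about submodular functions. A remark at the end of the Appendix covers $F(\emptyset)>0$.

### 2.2 Balanced placement and scheduling

A *solution* consists of disjoint sets $A_1,\dots,A_k\subseteq\mathcal V$, called *buckets*, with at most $m$ elements in total. Its *value* is $\min_t F(A_t)$, and $c^*$ denotes the optimal value. We assume $1\le k\le m\le n$. This loses nothing: a budget above $n$ is equivalent to $n$, and if $m<k$ then every solution has an empty bucket.

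For a tolerance $\varepsilon>0$, we put $L=1+\log_2\max\{1,F(\mathcal V)/\varepsilon\}$.

## 3 The greedy algorithm with a cap

The greedy algorithm GAPS of Krause et al. (2008), for an objective $G$, is Algorithm 1. Ties are broken arbitrarily.

```
GAPS(G, V, k, m)
  A_t ← ∅ for all t
  for i = 1 to m do
      choose a bucket t and an unused s maximizing G(s | A_t)
      A_t ← A_t ∪ {s}
```
*Algorithm 1: The greedy algorithm.*

A direct implementation uses $O(kmn)$ evaluations. Only one bucket changes per round, so storing the marginal values reduces this to $O(mn)$. As in eSPASS, we run GAPS on the truncated objective $F_c(A)=\min\{F(A),c\}$.

### 3.1 Theoretical guarantee

Our one lemma says that a poor bucket forces a high average.

**Lemma 3.1.** *Let $c>0$, and let $A_1,\dots,A_k$ be the output of GAPS on $F_c$. If one of these buckets, $A$, has $F(A)<c/2$, then*

$$\frac1k\sum_{t=1}^k F_c(A_t)\ \ge\ \min\{c,\ c^*-F(A)\}.$$

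All proofs are in the Appendix. The reason that big sensors need no reduction is as follows. While the poor bucket is empty, it offers each sensor its full value, up to the cap. Once it has accepted a first sensor, all remaining sensors are worth less than $c/2$, so the cap no longer affects its offers.

### 3.2 A lower cap forces balance

For $c=c^*$, which is the cap that eSPASS aims for, the inequality of Lemma 3.1 leaves room for poor buckets. For a lower cap it excludes them.

**Corollary 3.2.** *If $0<c\le\frac23c^*$, then every bucket returned by GAPS on $F_c$ has $F(A_t)\ge c/2$.*

## 4 The simplified algorithm

### 4.1 Algorithm overview

It remains to find a suitable cap, which we do by bisection. We call the result tGAPS, for *truncated* GAPS.

```
tGAPS(F, V, k, m, ε)
  c_min ← 0;  c_max ← F(V);  best ← (∅, ..., ∅)
  while c_max − c_min ≥ ε do
      c ← (c_min + c_max)/2
      (A_1, ..., A_k) ← GAPS(F_c, V, k, m)
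      if F(A_t) ≥ c/2 for all t
          then c_min ← c;  best ← (A_1, ..., A_k)     (accept)
          else c_max ← c                              (reject)
  return best
```
*Algorithm 2: Bisection over the cap.*

**Theorem 4.1.** *For every monotonic submodular $F$ with $F(\emptyset)=0$ and every $\varepsilon>0$, tGAPS returns a solution with*

$$\min_t F(A_t)\ \ge\ \tfrac13c^*-\varepsilon .$$

*It uses $O(Lkmn)$ evaluations of $F$, or $O(Lmn)$ if marginal values are stored.*

### 4.2 The original algorithm

Theorem 4.1 meets both bounds of Krause et al. (2008). Since their statement names a particular algorithm, we also prove it for that algorithm. eSPASS uses the same bisection, but processes a guess $c$ as follows.

1. **Big elements.** Call $s$ *big* if $F(\{s\})\ge c/6$, and *small* otherwise. If there are at least $k$ big elements, put one in each bucket and accept. Otherwise, give each of the $\ell<k$ big elements its own bucket.
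2. **Greedy allocation.** Run GAPS on $F_c$ with the small elements, the other $k'=k-\ell$ buckets, and budget $m-\ell$. Reject if the average of $F_c$ over these buckets is below $c/2$.
3. **Reallocation.** While one of these $k'$ buckets has $F_c<c/6$ and another has $F_c\ge c/2$, move elements one at a time from the latter to the former, until the former reaches $c/6$. When no such pair remains, accept.

Their pseudocode prints $F$ in the test of step 2 and $\le c/6$ in step 3. On both points we follow the text of their Section 4.2. That text also continues a move until the moved set alone is worth $c/6$. Our proof covers either kind of move.

**Theorem 4.2** (Krause et al., 2008, Theorem 4.1). *For every monotonic submodular $F$ with $F(\emptyset)=0$ and every $\varepsilon>0$, eSPASS returns a solution with*

$$\min_t F(A_t)\ \ge\ \tfrac16c^*-\varepsilon,$$

*using $O(Lkmn)$ evaluations of $F$.*

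This proof has to discuss steps 1 and 3, because the algorithm performs them. However, Lemma 3.1 replaces the matroid theorem. A single invariant replaces the original estimate of the fraction of unsatisfied buckets and the quadratic inequality that follows it.

## 5 Trading off Accuracy and Running Time

For a smaller constant, the search can be removed as well. Run GAPS on $F$ itself, with one change: in each round, a bucket is *eligible* to receive an element only if

$$F(A_t)\le 2\min_j F(A_j).$$

The best pair of an eligible bucket and an unused element is chosen. We call this algorithm *one-pass GAPS*.

**Theorem 5.1.** *For every monotonic submodular $F$ with $F(\emptyset)=0$, one-pass GAPS returns a solution of value at least $c^*/5$. With stored marginal values, it uses $O(mn)$ evaluations of $F$.*

The rule uses $m$ only to decide when to stop. A deployment can therefore be enlarged without moving or rescheduling any sensor, and it stays within a factor $5$ of the optimum for each budget.

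## 6 Related Work

**Placement and scheduling.** The problem, GAPS, and the combination of truncation with bisection are taken from Krause et al. (2008), who credit the truncation idea to Krause et al. (2007). Charging optimal elements to greedy rounds goes back to Nemhauser et al. (1978) and Fisher et al. (1978).

**Identical valuations.** The closest work is Boehmer (2026), which proves $1/3$ for the present problem (Proposition 1.2), and $2/5$ when $m=n$. That algorithm seeds the buckets with the $k$ best singletons, and then runs greedily on the buckets that are below a guessed threshold. We share with its analysis the idea of measuring all optimal sets against one poor bucket, and our Lemma 3.1 is a capped counterpart of its Lemma 3.4. The table compares the three proofs, using each paper's own numbering.

| Ingredient | Krause et al. | Boehmer ($1/3$) | Our Theorem 4.1 |
|---|---|---|---|
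| Search over a guess | yes | yes | yes |
| Greedy analysis | matroid theorem | Lemmas 3.2, 3.4, Remark 3.5 | Lemma 3.1 |
| Reduction to small elements | Lemma 4.2 | Observation 3.1 | none |
| Seeding and closing rules inside the greedy | none | yes | none |
| Repair, or bound on overshoot | Lemmas 4.3, 4.4 | Lemma 3.3 | none |

In our proof, the work of the last three rows is done by the cap and by the two-case check of inequality (3) below.

**Maximin shares.** For $m=n$, the problem is a special case of maximin share allocation with submodular agents. Barman and Krishnamurthy (2020) obtain $0.21$ in that setting, Ghodsi et al. (2018) obtain $1/3$, and Ben Uziahu and Feige (2023) obtain $10/27$. Capping at two thirds in order to obtain one third is an idea of Ghodsi et al., who apply local search to the capped sum after removing big items. The bidding strategies of Ben Uziahu and Feige, which bid marginal values subject to a remaining budget, are also close in spirit to greedy with a cap. These results do not limit the total number of allocated items.

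Amanatidis et al. (2024) analyze greedy round-robin with a separate constraint for each agent, and estimate the unknown share by repeated runs. Section 5 instead adapts the familiar doubling technique of online algorithms. We are not aware of an earlier statement of Theorem 5.1.

## 7 Conclusions

For monotonic submodular sensing quality, the greedy subroutine of eSPASS produces balanced schedules by itself, provided its cap is at most two thirds of the optimum. One counting argument proves this, and bisection then gives a $1/3$ approximation up to $\varepsilon$. The same argument shortens the analysis of eSPASS. We do not improve the best known approximation ratio.

## A Proofs

### A.1 The simpler proof

*Proof of Lemma 3.1.* Let $\delta_i\ge0$ be the gain in $F_c$ in round $i$, so that $\sum_i\delta_i=\sum_tF_c(A_t)$. We claim that

$$\delta_i\ \ge\ \min\{c,\ F(s\mid A)\}\qquad\text{for every $s$ unused at the start of round $i$.} \tag{3}$$

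Let $B\subseteq A$ be the content of the bucket $A$ at that moment. The greedy rule gives $\delta_i\ge F_c(s\mid B)$.

- If $B=\emptyset$, then $F_c(s\mid B)=\min\{c,F(s\mid B)\}$.
- Otherwise, the first element $a$ of $B$ was chosen while $s$ was available, so $F_c(\{s\})\le F_c(\{a\})\le F(A)<c/2$. Hence $F(B\cup\{s\})\le F(B)+F(\{s\})<c$, and $F_c(s\mid B)=F(s\mid B)$.

Since $F(s\mid B)\ge F(s\mid A)$, this proves (3).

Let $O_1,\dots,O_k$ be an optimal solution. List its elements as $o_1,\dots,o_r$, where $r\le m$, in the order in which the algorithm picks them, with those never picked at the end. Then $o_i$ is unused at the start of round $i$, since otherwise $i$ elements would have been picked in $i-1$ rounds. By (3) and (2), for each $t$,

$$\sum_{i:\,o_i\in O_t}\delta_i\ \ge\ \min\Big\{c,\ \sum_{s\in O_t}F(s\mid A)\Big\}\ \ge\ \min\{c,\ c^*-F(A)\}.$$

These $k$ sums involve disjoint sets of rounds. Adding them proves the lemma. ∎

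*Proof of Corollary 3.2.* Suppose a bucket $A$ has $F(A)<c/2$. Then $c^*-F(A)>c$, so by Lemma 3.1 the numbers $F_c(A_t)$ have average at least $c$. But all of them are at most $c$, and one is below $c/2$. ∎

*Proof of Theorem 4.1.* The stored solution always has value at least $c_{\min}/2$. Also $c_{\max}\ge\frac23c^*$ throughout: this holds initially by monotonicity, and by Corollary 3.2 only guesses above $\frac23c^*$ are rejected. At termination $c_{\min}>c_{\max}-\varepsilon$, so the value is at least $c^*/3-\varepsilon/2$. The interval halves in each iteration, so GAPS is called at most $L$ times. ∎

### A.2 The original algorithm

*Proof of Theorem 4.2.* **Every guess $c\le c^*$ is accepted.** Suppose step 2 is reached. The sets of an optimal solution are nonempty, since $c^*\ge c>0$. Discard $\ell$ of them, including all that contain a big element. The other $k'$ sets consist of at most $m-\ell$ elements, all small. So the instance of step 2 has optimum at least $c$. Either GAPS gives all $k'$ buckets value at least $c/2$, or Lemma 3.1, applied to this instance, makes their average $F_c$-value exceed $c/2$. In both cases the test is passed.

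**Every accepted guess yields value at least $c/6$.** Only the $k'$ buckets of step 3 need an argument. Call a bucket *satisfied* if its value is at least $c/6$.

A move can always be completed, because the donor's whole content is worth at least $c/2$. The moved set is worth less than $c/6$ without its last element, and that element is small. By (2), the moved set is worth less than $c/3$, so the donor loses less than $c/3$ in $F$, and hence in $F_c$. Thus the donor stays satisfied and the recipient becomes satisfied. In particular, no bucket is a recipient twice.

Consider the sum

$$\Phi=\sum_t\big(F_c(A_t)-c/2\big)$$

over those of the $k'$ buckets that have not yet been recipients. The test ensures $\Phi\ge0$ initially. A move deletes a term below $-c/3$ and lowers at most one other term, by less than $c/3$. So $\Phi$ stays nonnegative. An unsatisfied bucket contributes a negative term, so some other term is positive and provides a donor. Hence step 3 ends, after at most $k'$ moves, with all buckets satisfied.

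**Bisection.** By these two facts, $c_{\max}\ge c^*$ throughout, and the stored solution has value at least $c_{\min}/6$. The final value is therefore at least $(c^*-\varepsilon)/6$. Each of the at most $L$ guesses uses $O(n)$, $O(kmn)$ and $O(km)$ evaluations in the three steps, respectively. ∎

### A.3 The one-pass algorithm

*Proof of Theorem 5.1.* Let $\mu$ be the final value and $\delta_i$ the gain in round $i$. Let $B_i$ be the content of a poorest bucket at the start of round $i$, and put $\mu_i=F(B_i)$. Then $0=\mu_1\le\dots\le\mu_m\le\mu$.

Mark round $m$. After marking a round $j$, mark the last round $i<j$ with $\mu_i<\mu_j/2$, and continue until there is none. Let $W$ be the union of the sets $B_j$ over marked rounds $j$. By (2),

$$F(W)\le\mu+\mu/2+\mu/4+\dots=2\mu .$$

For any round $i$, the earliest marked round $j\ge i$ satisfies $\mu_j\le2\mu_i$. The bucket that holds $B_j$ at the start of round $j$ was therefore eligible in round $i$, and its content then was a subset of $W$. Hence

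$$\delta_i\ \ge\ F(s\mid W)\qquad\text{for every $s$ unused at the start of round $i$.} \tag{4}$$

Call a bucket *heavy* if its final value exceeds $3\mu$. We claim that a heavy bucket gains all its value from its last element $s$, received in round $i$, say. Otherwise, its value before that round lies in $(0,2\mu_i]$. Then $\mu_i>0$, so $B_i$ has a first element $a$, chosen while $s$ was available. This gives $\delta_i\le F(\{s\})\le F(\{a\})\le\mu_i$. The final value is then at most $3\mu_i\le 3\mu$, a contradiction.

Let $h$ be the number of heavy buckets. A bucket of final value $\mu$ is not heavy, so $h<k$. Apart from the $h$ rounds that complete a heavy bucket, the gains total at most $3\mu(k-h)$.

List the optimal elements as in the proof of Lemma 3.1. At least $k-h$ of the $k$ disjoint sets $I_t=\{i:o_i\in O_t\}$ avoid those $h$ rounds. So one of them has $\sum_{i\in I_t}\delta_i\le3\mu$. For this $t$, (2) and (4) give

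$$c^*\le F(O_t)\le F(W)+\sum_{i\in I_t}\delta_i\le5\mu .$$

The evaluations are counted as for GAPS. ∎

**Remark (normalization).** The guarantees extend to $F(\emptyset)=f>0$. For Theorems 4.1 and 5.1, run the algorithms on $F-f$ and add $f$ back.

Theorem 4.2 holds for eSPASS run on $F$ itself. Indeed, if $F(A)<c/2$, then $0\le F(A)-f<(c-f)/2$. Applying Lemma 3.1 to $F-f$ with cap $c-f$, which leaves the greedy choices unchanged, gives its conclusion for $F$. The inequalities (2) remain valid. Finally, if step 2 is reached then a small element exists, so $f<c/6$. This is all that Section A.2 needs about the empty set.
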